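\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\Sieve}{\textsc{Sieve}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Query Complexity of Monotone Submodular Maximization\\ for All Cardinalities at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a given cardinality constraint, a monotone submodular function on $n$ elements can be approximately maximized with $O(n)$ value queries. The greedy algorithm delivers more: an ordering in which every prefix is a good solution for its own length. Its fastest implementations make $\Theta(n\log n)$ queries. We prove that the extra logarithm is unavoidable. Every randomized algorithm that achieves a constant approximation ratio for all cardinalities needs $\Omega(n\log n)$ queries. The same bound holds for min-sum submodular cover.

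More generally, for $2\le\alpha\le n^{1/5}$, ratio $\alpha$ requires $\Omega(n\log n/(\alpha^3\log\alpha))$ expected queries for the first problem and $\Omega(n\log n/\alpha^2)$ for the second. We give algorithms with ratio $O(\alpha)$ that match both bounds up to an additive $O(n)$. With a large constant number of queries per element, the best ratios are therefore $\Theta((\log n/\log\log n)^{1/3})$ and $\Theta(\sqrt{\log n})$. For fixed $\varepsilon>0$, we also compute an ordering in which each prefix is a $(1-1/e-\varepsilon)$-approximation in expectation, using $O(n\log n)$ expected queries and $O(\log n)$ adaptive rounds.
\end{abstract}

\section{Introduction}

The greedy algorithm for maximizing a monotone submodular function does not need to be told the cardinality constraint. It ranks the elements, and for every $k$ the first $k$ of them form a $(1-1/e)$-approximation to the best set of size $k$~\cite{NWF78}. This matters in feature selection and data summarization, where the size of the solution is often chosen after the ranking has been computed. We call the task of finding such a ranking \emph{incremental maximization}. The same ranking is a $4$-approximation for \emph{min-sum submodular cover}, whose objective is the uncovered value summed over all prefixes~\cite{FLT04,SG08}.

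When evaluations are expensive, the cost of an algorithm is its number of queries. Fahrbach, Mirrokni and Zadimoghaddam~\cite{FMZ19} asked how many queries per element a near-optimal parallel algorithm has to make. They first obtained $O(\log k)$ queries per element and then reduced this to a constant by subsampling. Their algorithm, like the other linear-query algorithms~\cite{MBK15,Kuh21,CDK21,LFKK22}, is tuned to one value of $k$. Producing the whole ranking still takes $\Theta(\log n)$ queries per element with threshold greedy~\cite{BV14}.

One might expect a better sampling scheme to remove this logarithm too, since submodularity ties together the marginal gains of an element at different stages. We show that no algorithm can remove it, whatever constant ratio it aims for. We also determine, up to constant factors, the best ratio for every budget between a large constant and $\log n$ queries per element.

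\subsection{Results and Techniques}

All functions in this paper are monotone, and query bounds are in expectation. Our main result is that every constant ratio for incremental maximization or min-sum submodular cover requires $\Omega(n\log n)$ queries. It is a special case of the following trade-offs.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Problem & Queries for ratio $\alpha$ & Ratio with $O(n)$ queries & Theorems\\
\hline
Incremental maximization & $n\log n/(\alpha^3\log\alpha)$ & $\Theta((\log n/\log\log n)^{1/3})$ & \ref{thm:inc-lower}, \ref{thm:inc-upper}\\
Min-sum cover & $n\log n/\alpha^2$ & $\Theta(\sqrt{\log n})$ & \ref{thm:ms-lower}, \ref{thm:ms-upper}\\
\hline
\end{tabular}
\end{center}

The second column is a lower bound, up to a constant factor, for $2\le\alpha\le n^{1/5}$. Our algorithms attain ratio $O(\alpha)$ within that bound plus $O(n)$ queries. We do not settle sublinear budgets. The lower bounds allow randomization, unlimited adaptivity and queries to sets of any size. The first one holds even if the solutions for different $k$ need not be nested.

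The hard functions are lower envelopes of additive functions, one for each of many scales (Section~\ref{sec:lower}). Each scale has its own random weights, which hide a few valuable elements. A query probes essentially one scale, so the algorithm has to search the ground set again at every scale.

The main difficulty is to bound the cost of one search without losing a logarithmic factor, which would erase the result. Counting bits does not suffice, because one answer can carry many bits. Gaussian weights do not work either, because their tails supply elements as good as the hidden ones. In Section~\ref{sec:planted} we prove a sharp bound for \emph{bounded} noise: $q$ adaptive sum queries expose only an $O(R^2q/n)$ fraction of the elements whose weight was raised by $R$. The proof replaces a large change in one weight by a small change in many weights that yields the same answers.

The factor $R^2$ can be attained for all monotone submodular functions. A random group of $R^2$ elements with gains at most $\tau$ has a value that fluctuates by only $O(R\tau)$, so one much better element is noticeable. The \Sieve{} algorithm of Section~\ref{sec:sieve} exploits this, and Section~\ref{sec:upper} derives both upper bounds from it. Incremental maximization saves a further factor $\alpha\log\alpha$. It needs only a $1/\alpha$ fraction of the good elements, and it searches only when the value has grown by a factor $\alpha$.

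These two algorithms are sequential, and we have not optimized their constants. Section~\ref{sec:parallel} returns to the three criteria of~\cite{FMZ19}. For fixed $\varepsilon$, it gives an ordering in which each prefix is a $(1-1/e-\varepsilon)$-approximation in expectation, using $O(\log n)$ rounds and the optimal $O(n\log n)$ queries.

\subsection{Related Work}

For a single $k$, constant-factor approximation needs $\Omega(n/k)$ queries~\cite{Kuh21,LFKK22}. Peng and Rubinstein~\cite{PR25} strengthened this to $\widetilde\Omega(n)$, which is the closest earlier lower bound to ours. No such bound can be superlinear, because $O(n)$ queries suffice for a single $k$. Superlinear bounds are known for beating $1-1/e$~\cite{NW78}, for deterministic algorithms that attain exactly $1-1/e$~\cite{Knap26}, and for deterministic exact minimization~\cite{CGJS22}. We know of no earlier superlinear bound for our two problems that holds for every constant ratio. For adaptivity, Balkanski and Singer~\cite{BS18} proved that a constant ratio needs $\Omega(\log n/\log\log n)$ rounds, even for a single $k$.

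Our search problem resembles adaptive sparse recovery, where lower bounds typically use Gaussian noise~\cite{ACD13,PW13}. Arguing through Hellinger affinity one coordinate at a time is in the spirit of~\cite{BJKS04}. Detecting a large coordinate against the standard deviation of a group is a standard idea for linear functions~\cite{CCF02,IPW11}. We also use stochastic greedy~\cite{MBK15}, the bundling of elements from~\cite{Kuh21}, a variance argument modeled on the subsampling lemma of~\cite{FMZ19}, and the doubling method for latency problems~\cite{BCC94,INZ12}.

\section{Preliminaries}

Let $f:2^N\to\R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|N|=n$. Write $\Delta(T,S)=f(S\cup T)-f(S)$ for the marginal gain and $g(S)=f(N)-f(S)$ for the \emph{gap}. Let $\OPT_k=\max_{|S|\le k}f(S)$ and $\Delta^*=\OPT_1$. Logarithms are to base two, and $n$ is sufficiently large.

For an ordering of $N$, let $S_t$ be its first $t$ elements. An algorithm for incremental maximization has \emph{ratio} $\alpha$ if $\E f(S_k)\ge\OPT_k/\alpha$ for every $f$ and $k$. The \emph{cost} of an ordering is $\sum_{t=0}^{n}g(S_t)$, and $\MS$ denotes the minimum cost. An algorithm for min-sum submodular cover has ratio $\alpha$ if its expected cost is at most $\alpha\MS$ for every $f$.

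A query returns $f(S)$ exactly. An adaptive round is a batch of polynomially many queries that depend only on earlier rounds. In lower bounds, an algorithm is a distribution over measurable decision trees. Without loss of generality, each tree halts with a well-formed output on every sequence of answers.

Given sets $S$ and $O=\{o_1,o_2,\dots\}$, the \emph{prefix gains of $O$ over $S$} are $\delta_{o_i}=\Delta(o_i,S\cup\{o_1,\dots,o_{i-1}\})$. They sum to $\Delta(O,S)$. By submodularity, every $U\subseteq O$ satisfies
\begin{equation}\label{eq:prefix}
\Delta(U,S\cup(O\setminus U))\le\sum_{o\in U}\delta_o\le\Delta(U,S).
\end{equation}
Keeping the largest prefix gains of an optimal set shows that $\OPT_k/k$ is nonincreasing in $k$.

\section{Finding Planted Elements with Sum Queries}\label{sec:planted}

We begin with a search problem that does not involve submodularity. A hidden real matrix $z$ has rows $i\in[s]$ and columns $x\in N$. A \emph{row query} $(i,S)$ returns $\sum_{x\in S}z_{i,x}$. A \emph{row-query algorithm} makes such queries adaptively and then outputs a set $T\subseteq N$. Let $q_i$ be its number of queries to row $i$.

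\begin{definition}\label{def:planted}
Fix probabilities $\rho_0,\dots,\rho_s$ that sum to one, with $\rho_0\ge1/2$, and real offsets $a_{i,j}$ with $a_{i,0}=0$. Each $x\in N$ independently receives the label $\ell(x)=j$ with probability $\rho_j$. Let $O_j=\{x:\ell(x)=j\}$. The \emph{planted matrix} is
\[
z_{i,x}=\xi_{i,x}+a_{i,\ell(x)},
\]
where the $\xi_{i,x}$ are independent of each other and of the labels. Their density is $p_0(t)=630\,t^4(1-t)^4$ on $[0,1]$ and zero elsewhere.
\end{definition}

\begin{lemma}\label{lem:planted}
There is an absolute constant $C$ such that, on the planted matrix, every randomized row-query algorithm and every $j\in[s]$ satisfy
\[
\E|T\cap O_j|\le\rho_j\Big(4\,\E|T|+C\sum_{i=1}^s a_{i,j}^2\,\E q_i\Big).
\]
\end{lemma}

The bound is linear in the expected query counts. This is what allows us to add it over scales, even though the algorithm divides its queries among them adaptively.

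\subsection{Analysis of Row-Query Algorithms}

By linearity we may assume that the algorithm is deterministic. Its \emph{record} on $z$ consists of its queries and its output, but not the answers. View each query as a $0/1$ vector indexed by the entries $l=(i,x)$. Let $P(z)$ be the orthogonal projection onto the span of the queries made on $z$. It is determined by the record and is block diagonal, with one block $P^i$ for each row. The trace of $P^i$ is at most $q_i$. Let $p$ be the joint density of $\xi$, and let $b(t)=t^{-2}+(1-t)^{-2}$.

The first step shows that a shift of the input matters only through its projection.

\begin{lemma}\label{lem:shift}
Let $F(z)\in[0,1]$ depend only on the record. For every fixed vector $a$,
\[
\E F(\xi+a)\le2\,\E F(\xi)+4\,\E\sum_l b(\xi_l)\,(P(\xi)a)_l^2 .
\]
\end{lemma}

\begin{proof}
There are countably many records $\sigma$. Let $Z_\sigma$ be the set of inputs with record $\sigma$, and let $P_\sigma$ be their common projection. Adding a vector from the kernel of $P_\sigma$ to an input in $Z_\sigma$ changes none of the answers. Hence $Z_\sigma$ is invariant under translation by $a-P_\sigma a$, and
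\[
\int_{Z_\sigma}p(z\pm a)\,dz=\int_{Z_\sigma}p(z\pm P_\sigma a)\,dz .
\]
Put $v=v(z)=P(z)a$ and $\bar F=1-F$. Summing over records gives
\[
\E\bar F(\xi+a)=\int\bar F(z)\,p(z-v)\,dz,\qquad \int p(z+v)\,dz=1 .
\]
By the Cauchy--Schwarz inequality and $\sqrt{\bar F}\ge\bar F$,
\begin{equation}\label{eq:cs}
\sqrt{\E\bar F(\xi+a)}\ge\int\bar F(z)\sqrt{p(z-v)\,p(z+v)}\,dz .
\end{equation}
We claim that whenever $p(z)>0$,
\[
\frac{\sqrt{p(z-v)\,p(z+v)}}{p(z)}\ge1-2\sum_l b(z_l)v_l^2 .
\]
If $|v_l|\ge\min\{z_l,1-z_l\}$ for some $l$, the right side is negative. Otherwise the left side equals $\prod_l(1-v_l^2/z_l^2)^2(1-v_l^2/(1-z_l)^2)^2$. The claim then follows from $\prod(1-y_i)\ge1-\sum y_i$ for $y_i\in[0,1]$.

The right side of~\eqref{eq:cs} is therefore at least $1-\E F(\xi)-2\,\E\sum_l b(\xi_l)v_l(\xi)^2$. Applying $y\ge2\sqrt y-1$ to $y=\E\bar F(\xi+a)$ completes the proof.
\end{proof}

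The weight $b$ is unbounded, so an algorithm might gain by concentrating on entries close to $0$ or $1$. The second step rules this out by applying Lemma~\ref{lem:shift} to the task of finding those entries.

\begin{lemma}\label{lem:trace}
There is an absolute constant $C_0$ such that, on input $\xi$, every row $i$ satisfies
\[
\E\sum_{y\in N}b(\xi_{i,y})P^i_{yy}\le C_0\,\E q_i .
\]
\end{lemma}

\begin{proof}
Call the left side $A$. It is finite because $\E b(\xi_{i,y})<\infty$. Let $\beta_x=\E\sum_y b(\xi_{i,y})(P^i_{yx})^2$. Since $P^i$ is an orthogonal projection, $\sum_x(P^i_{yx})^2=P^i_{yy}$. Thus $\sum_x\beta_x=A$.

There is an absolute constant $C_1$ such that, for all $t\in(0,1)$,
\[
b(t)p_0(t)\le C_1p_0(t)+\tfrac14\big(p_0(t-\tfrac12)+p_0(t+\tfrac12)\big).
\]
Indeed, at either endpoint the left side tends to $0$ and the last term tends to $p_0(1/2)/4>0$, while $b$ is bounded away from the endpoints. Let $e$ be the unit vector of the entry $(i,x)$, and let $F=P^i_{xx}\in[0,1]$. Integrating this inequality against $F$ and using Lemma~\ref{lem:shift},
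\begin{align*}
\E[b(\xi_{i,x})F(\xi)]&\le C_1\E F(\xi)+\tfrac14\big(\E F(\xi+e/2)+\E F(\xi-e/2)\big)\\
&\le(C_1+1)\,\E F(\xi)+\beta_x/2 .
\end{align*}
Summing over $x$ gives $A\le(C_1+1)\E q_i+A/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Once the labels are fixed, the algorithm is a row-query algorithm on $\xi$, since the fixed offsets can be added to the answers. Changing $\ell(x)$ from $0$ to $j$ shifts column $x$ by $(a_{i,j})_i$. Apply Lemma~\ref{lem:shift} to the indicator of $x\in T$, and average over the other labels. Because $P$ is block diagonal,
\[
\Pr[x\in T\mid\ell(x)=j]\le\E\Big[2\cdot\mathbf 1[x\in T]+4\sum_i a_{i,j}^2\sum_y b(\xi_{i,y})(P^i_{yx})^2\;\Big|\;\ell(x)=0\Big].
\]
Since $\rho_0\ge1/2$, removing the conditioning on the right costs at most a factor of two. Multiplying by $\rho_j$ and summing over $x$ gives
\[
\E|T\cap O_j|\le\rho_j\Big(4\,\E|T|+8\sum_i a_{i,j}^2\,\E\sum_y b(\xi_{i,y})P^i_{yy}\Big).
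\]
Now apply Lemma~\ref{lem:trace} conditioned on all labels, and take $C=8C_0$.
\end{proof}

\section{Query Lower Bounds}\label{sec:lower}

We turn the rows of a planted matrix into one submodular function as follows.

\begin{lemma}\label{lem:envelope}
Let $u_1,\dots,u_r$ be additive set functions with $u_1(x)\ge\dots\ge u_r(x)\ge0$ for all $x\in N$. For any constants $c_i$, the function $f(S)=\min_i\{c_i+u_i(S)\}$ is monotone and submodular.
\end{lemma}

\begin{proof}
Monotonicity is clear. Let $i$ attain the minimum at $A$ and let $j$ attain it at $B$, where $i\le j$ by symmetry. Then
\[
f(A\cap B)+f(A\cup B)\le c_i+u_i(A\cap B)+c_j+u_j(A\cup B)=f(A)+f(B)-(u_i-u_j)(A\setminus B),
\]
and the subtracted term is nonnegative.
\end{proof}

\subsection{Incremental Maximization}

Here the scales are far apart, and a planted element affects only its own row.

\begin{theorem}\label{thm:inc-lower}
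Let $2\le\alpha\le n^{1/5}$. Suppose that for every monotone submodular $f$, a randomized algorithm outputs sets $T_1,\dots,T_n$, not necessarily nested, with $|T_k|\le k$ and $\E f(T_k)\ge\OPT_k/\alpha$ for each $k$. Then for some $f$ it makes $\Omega(n\log n/(\alpha^3\log\alpha))$ queries in expectation.
\end{theorem}

\begin{proof}
Let $R=\lceil8\alpha\rceil$, $\Lambda=2R$ and $s=\lfloor\log n/(4\log\Lambda)\rfloor=\Omega(\log n/\log\alpha)$. For $j\in[s]$, put $k_j=\Lambda^{2j}\le\sqrt n$ and $\rho_j=2k_j/n$. Let $a_{j,j}=R$, and let all other offsets be zero. From the planted matrix, define
\[
u_i(x)=\Lambda^{-i}(1+z_{i,x}),\qquad f(S)=\min_{i\in[s]}\{c_i+u_i(S)\},
\]
where $c_1=0$ and $c_i=\Lambda^i$ for $i\ge2$. We have $\Lambda^{-i}\le u_i(x)\le\Lambda^{1-i}$, so Lemma~\ref{lem:envelope} applies.

\emph{Simulating a query.} Given $S$, let $h$ be the largest index with $k_h\le|S|$, or let $h=1$ if there is none. If $h<s$, then $|S|<\Lambda^{2h+2}$, so term $h$ of the minimum is at most $\Lambda^h+\Lambda^{h+3}$. This is less than every term $i\ge h+4$. If $h>1$, then $|S|\ge\Lambda^{2h}$, so term $h$ is at most $|S|\Lambda^{-h}(1+\Lambda)$. This is less than every term $i\le h-2$. Hence five row queries determine $f(S)$. If the algorithm makes $q$ queries, the simulation has $\sum_iq_i\le5q$.

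\emph{The optimum.} By Chebyshev's inequality, $|O_j|\ge k_j$ with probability at least $1/2$. On any $k_j$ elements of $O_j$, term $j$ is at least $R\Lambda^j$, and every other term is at least $\Lambda^{j+1}$. Therefore $\E\,\OPT_{k_j}\ge R\Lambda^j/2\ge4\alpha\Lambda^j$.

\emph{The output.} Let $T=T_{k_j}$. Term $j$ gives $f(T)\le\Lambda^j(3+R|T\cap O_j|/k_j)$, while the guarantee gives $\E f(T)\ge4\Lambda^j$. Together with Lemma~\ref{lem:planted}, this yields
\[
\frac1R\le\frac{\E|T\cap O_j|}{k_j}\le\frac2n\big(4\sqrt n+CR^2\,\E q_j\big).
\]
Since $R=o(\sqrt n)$, we obtain $\E q_j=\Omega(n/R^3)$ for every $j$. Summing over $j$ gives $\E q=\Omega(sn/R^3)$.
\end{proof}

\subsection{Min-Sum Submodular Cover}

To avoid losing a factor $\log\alpha$, we now space the scales by a factor of two. A planted element then affects several rows, and one query may involve many rows. We show that all but four of these are rows in which the algorithm has already succeeded.

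\begin{theorem}\label{thm:ms-lower}
Let $2\le\alpha\le n^{1/5}$. Every randomized algorithm for min-sum submodular cover with ratio $\alpha$ makes $\Omega(n\log n/\alpha^2)$ queries in expectation for some monotone submodular $f$.
\end{theorem}

\begin{proof}
Let $R=192\alpha$, $s=\lfloor(\log n)/4\rfloor$ and $t_i=2^{s+i}\in[n^{1/4},n^{1/2}]$ for $i\in[s]$. Put $\rho_j=4t_j/(Rn)$. Let $a_{i,j}=R\,4^{i-j}$ for $i\le j$, and let all other offsets be zero. Define
\[
u_i(x)=\frac{1+z_{i,x}}{t_i^2},\qquad g(S)=\max\Big\{0,\ \max_{i\in[s]}\big(1/t_i-u_i(S)\big)\Big\},\qquad f=1/t_1-g .
\]
Thus $u_i(x)$ equals $(1+\xi_{i,x})/t_i^2$, plus $R/t_j^2$ if $x\in O_j$ with $j\ge i$. This is nonincreasing in $i$, so Lemma~\ref{lem:envelope} applies with $u_{s+1}=0$. Term $i$ of the maximum is nonpositive once $|S|\ge t_i$. Hence $g$ is the gap of $f$, and every ordering costs at most $s$.

\emph{The optimum.} By a Chernoff bound, with probability $1-\exp(-n^{\Omega(1)})$ we have $|O_j|\ge2t_j/R\ge\lceil t_j/R\rceil$ for all $j$. In that case, list $\lceil t_j/R\rceil$ elements of $O_j$ for $j=1,\dots,s$ in turn. Block $j$ makes term $j$ nonpositive. The gap is therefore at most $1/t_j$ during block $j$, and it is zero after block $s$. This ordering costs at most $2s/R$, so $\E\,\MS\le3s/R$.

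\emph{Simulating a query.} Given $S$, query the rows with $t_i>|S|$ in increasing order, and stop at the first row with $u_i(S)\le1/(2t_i)$. Its term is at least $1/t_{i+1}$, which bounds all later terms. So these row queries determine $g(S)$.

Say that $S$ \emph{breaks} row $j$ if the scan queries row $j$, $|S|\le t_j/8$, and $u_j(S)>1/(2t_j)$. The scanned rows form an interval $I$. The set $S$ breaks all rows of $I$, except possibly the first three and the last.

\emph{Many rows must be broken.} Let $q$ be the number of queries of the algorithm. Append $s$ more, for the prefixes of its ordering of lengths $t_j/8$. Suppose that row $j$ is never broken. Then the scan for the prefix of length $t_j/8$ stops at some row $i\le j$, so this prefix has gap at least $1/(2t_j)$. The prefixes with lengths in $(t_j/16,t_j/8]$ then contribute at least $1/32$ to the cost. These ranges are disjoint, and the expected cost is at most $3\alpha s/R=s/64$. Hence
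\begin{equation}\label{eq:broken}
\sum_j\Pr[\text{row $j$ is broken}]\ge s/2 .
\end{equation}

\emph{Breaking a row is expensive.} For each $j$, consider the row-query algorithm that runs the simulation until the end of the first query that breaks row $j$. It outputs the queried set $T^j$, or $T^j=\emptyset$ if there is no such query. Let $q_i^j$ be its number of queries to row $i$.

The terms $(1+\xi_{j,x})/t_j^2$ contribute at most $1/(4t_j)$ to $u_j(T^j)$. So if row $j$ is broken, then $\sum_{h\ge j}R\,|T^j\cap O_h|/t_h^2>1/(4t_j)$. By Markov's inequality and Lemma~\ref{lem:planted},
\begin{align}
\Pr[\text{row $j$ is broken}]
&\le\sum_{h\ge j}\frac{16\cdot2^{j-h}}n\Big(4\sqrt n+CR^2\sum_{i\le h}16^{i-h}\,\E q_i^j\Big)\notag\\
&\le\frac{128}{\sqrt n}+\frac{32CR^2}n\sum_i2^{-|i-j|}\,\E q_i^j.\label{eq:onerow}
\end{align}

It remains to bound $\sum_{i,j}2^{-|i-j|}q_i^j$. A query with interval $I$ contributes $\sum_{i\in I}2^{-|i-j|}\le3$ for each row $j$ that was not broken earlier. There are three kinds of such rows.
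\begin{itemize}
\item A row at distance $d\ge1$ from $I$ contributes at most $2^{1-d}$, for a total of at most $4$.
\item The rows of $I$ that the query does not break contribute at most $12$ in total.
\item A row broken for the first time contributes at most $3$. This occurs at most $s$ times in the whole run.
\end{itemize}
The sum is thus at most $16(q+s)+3s$. Combining~\eqref{eq:broken} and~\eqref{eq:onerow},
\[
\frac s2\le\frac{128s}{\sqrt n}+\frac{32CR^2}n\,(16\,\E q+19s).
\]
Since $R^2=o(n)$, it follows that $\E q=\Omega(sn/R^2)$.
\end{proof}

Real values are not essential in either theorem. The function $\lfloor n^6f(S)\rfloor+|S|(2n-|S|)$ is monotone and takes polynomially bounded integer values. It is submodular, because rounding changes each second difference by less than $2$ and the added term has second difference $-2$. On our instances, ratio $\alpha$ for this function gives ratio $2\alpha$ for $f$.

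\section{\Sieve{} Algorithm}\label{sec:sieve}

Fix a set $S$, a threshold $\tau\ge0$ and a power of two $\alpha\ge2$. Call $x$ \emph{heavy} if $\Delta(x,S)>\tau$ and \emph{light} otherwise. Let $\varphi$ be the fraction of $N$ that is heavy. The \Sieve{} algorithm compares two random groups of $\alpha^2$ elements, and recurses on halves as long as the first group is much more valuable.

Unlike in the additive case, an element with a large gain may be invisible because the rest of its group makes it redundant. Property~2 below shows that such elements have little value collectively.

\begin{algorithm}[H]
\caption{\Sieve$(S,\tau,\alpha)$}
\begin{algorithmic}[1]
\State Set $m\gets\alpha^2$, and draw $x_1,\dots,x_m,y_1,\dots,y_m$ independently and uniformly from $N$
\State Call \textsc{Visit}$([m])$
\Procedure{Visit}{$I$}\Comment{$x_I=\{x_i:i\in I\}$, and likewise $y_I$}
\If{$f(S\cup x_I)-f(S\cup y_I)>3\alpha\tau$}\Comment{$I$ \emph{passes}}
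\If{$I=\{i\}$} report $x_i$
\Else{} call \textsc{Visit} on both halves of $I$
\EndIf
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sieve}
There is a set $X\subseteq N$, determined by $S$, $\tau$ and $\alpha$, such that the following hold.
\begin{enumerate}
\item \Sieve{} reports only heavy elements and makes $O(1+\alpha^4\varphi)$ queries in expectation.
\item Every $O\subseteq N\setminus X$ satisfies $\Delta(O,S)\le2\alpha^2\tau+12\alpha\tau|O|$.
\item If $\varphi\le1/(32\alpha^4)$, there are pairwise disjoint events $E_x$ for $x\in X$, each of probability at least $\alpha^2/(4n)$, such that $x$ is reported on $E_x$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of \Sieve{} Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
For a tuple $v$ of elements, let $h(v)$ be the gain over $S$ of the set of its light entries. Changing one entry changes $h$ by at most $\tau$. By McDiarmid's inequality~\cite{McD89}, a function of $r$ independent variables with this property exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/(r\tau^2))$. So independent uniform tuples $v,v'$ of a common length at most $m/2^d$ satisfy
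\begin{equation}\label{eq:mcd}
\Pr[h(v)-h(v')>2\alpha\tau]\le\exp(-4\cdot2^d).
\end{equation}
This also holds trivially when $\tau=0$.

For Property~1, a reported element has gain greater than $3\alpha\tau$, so it is heavy. Some sample is heavy with probability at most $2m\varphi$, and there are never more than $4m$ queries. If all samples are light, then $I$ passes only if $h(x_I)-h(y_I)>3\alpha\tau$. By~\eqref{eq:mcd}, the expected number of dyadic intervals with this property is at most $\sum_{d\ge0}2^d\exp(-4\cdot2^d)<1$. Each passing interval causes at most two further visits.

Let $W$ be the set of light elements among $m-1$ uniform samples, and define
\[
X=\{x:\Pr[\Delta(x,S\cup W)>6\alpha\tau]\ge1/2\}.
\]
For Property~2, let $O_W=\{o\in O:\Delta(o,S\cup W)\le6\alpha\tau\}$. Each $o\in O$ lies in $O_W$ with probability at least $1/2$. By~\eqref{eq:prefix},
\[
\tfrac12\Delta(O,S)\le\E\,\Delta(O_W,S)\le\E\big[\Delta(W,S)+\Delta(O_W,S\cup W)\big]\le m\tau+6\alpha\tau|O| .
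\]

For Property~3, fix $x\in X$ and $i\in[m]$, and condition on $x_i=x$. Let $W$ consist of the light elements among the other $x$-samples. Consider three bad events.
\begin{itemize}
\item Some other $x$-sample or some $y$-sample is heavy. This has probability at most $2m\varphi\le1/16$.
\item $\Delta(x,S\cup W)\le6\alpha\tau$. This has probability at most $1/2$.
\item Some dyadic interval $I\ni i$ has $h(y_{I\setminus\{i\}})-h(x_{I\setminus\{i\}})>2\alpha\tau$. By~\eqref{eq:mcd}, this has probability at most $\sum_{d\ge0}\exp(-4\cdot2^d)<1/16$.
\end{itemize}
With probability at least $1/4$, none of them occurs. Every dyadic $I\ni i$ then satisfies
\[
f(S\cup x_I)-f(S\cup y_I)=\Delta(x,S\cup x_{I\setminus\{i\}})+h(x_{I\setminus\{i\}})-h(y_I)>6\alpha\tau-2\alpha\tau-\tau\ge3\alpha\tau,
\]
so $x$ is reported. In this event $x_i$ is the only heavy sample, so the events for distinct pairs $(x,i)$ are disjoint. Let $E_x$ be their union over $i$. It has probability at least $m/(4n)$.
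\end{proof}

\section{Matching the Lower Bounds via Sieving}\label{sec:upper}

In this section we may assume that $\alpha$ is a power of two with $2\le\alpha\le\log n$, since both query bounds are already $O(n)$ at the top of this range. Fix a partition of $N$ into $\lceil n/\alpha\rceil$ \emph{bundles} of size at most $\alpha$. The value of a union of bundles is a monotone submodular function of the chosen bundles. We use bundles at the few scales where \Sieve{} does not apply.

\subsection{Incremental Maximization}

The algorithm first builds a chain of sets by stochastic greedy with small samples, so that heavy elements are rare along the whole chain. It then sieves each time the value of the chain has grown by a factor $\alpha$. The result is a small pool that is good for all but the largest cardinalities.

We use a deterministic algorithm \textsc{Linear} that, for one cardinality constraint on $n'$ elements, returns at least half the optimal value with $O(n')$ queries~\cite{Kuh21,LFKK22}.

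\begin{algorithm}[H]
\caption{\textsc{Sieve-Ordering}}
\begin{algorithmic}[1]
\State Query all singletons, and let $x^*$ be one of value $\Delta^*$
\State Set $r\gets\lceil\log^7n\rceil$, $K\gets\lfloor n/r\rfloor$, $B_0\gets\emptyset$
\For{$t=0$ to $K-1$}
\State Draw $r$ uniform elements, and add one of largest gain to $B_t$ to form $B_{t+1}$
\State Set $\tau_t\gets\min_{t'\le t}\big(f(B_{t'+1})-f(B_{t'})\big)$
\EndFor
\State Initialize the pool $Q\gets B_K\cup\{x^*\}$
\For{$j=0$ to $\lceil\log_\alpha n\rceil$}
\State Let $t$ be the largest index below $K$ with $f(B_t)\le\alpha^j\Delta^*$
\State Run \Sieve$(B_t,\tau_t,\alpha)$ independently $\lceil n/\alpha^3\rceil$ times, and add all reports to $Q$
\EndFor
\For{each power of two $k\le n$}
\If{$k\le K$} let $T_k$ be the output of \textsc{Linear} on $Q$ with constraint $k$
\Else{} let $T_k$ be the union of the bundles chosen by \textsc{Linear} with constraint $k/\alpha$
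\EndIf
\EndFor
\State \textbf{return} $T_1,T_2,T_4,\dots$ and then the rest of $N$, omitting repetitions
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inc-upper}
For every monotone submodular $f$ and $\alpha\ge2$, \textsc{Sieve-Ordering} makes $O(n+n\log n/(\alpha^3\log\alpha))$ queries in expectation. With probability at least $2/3$, its ordering satisfies $f(S_k)=\Omega(\OPT_k/\alpha)$ for all $k$ simultaneously.
\end{theorem}

\begin{proof}
Assume $\Delta^*>0$, and let $\varphi_0=1/(32\log^4n)\le1/(32\alpha^4)$. A step of the chain misses the $\lceil\varphi_0n\rceil$ elements of largest gain with probability at most $e^{-\varphi_0r}=o(n^{-2})$. Condition on a chain in which this never happens. By submodularity, every pair $(B_t,\tau_t)$ then has heavy fraction at most $\varphi_0$.

\emph{Queries.} The singletons and the chain take $O(n)$ queries. By Property~1, sieving takes $O(n\log n/(\alpha^3\log\alpha))$ expected queries, and $|Q|\le K+1+O(\varphi_0n\log n)=O(n/\log n)$. So all calls to \textsc{Linear} on $Q$ take $O(n)$ queries together. The $O(\log\log n)$ calls on bundles take $O(n\log\log n/\alpha)$ queries. This is $O(n)$ if $\alpha\ge\log\log n$, and is dominated by the sieving bound otherwise. The excluded chains have probability $o(1/n)$ and contribute $o(n)$ to the expectation.

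\emph{The pool.} Let $v=2^i\alpha\Delta^*\le\OPT_K$ for an integer $i\ge9$. Let $k$ be the least cardinality with $\OPT_k\ge v$, so that $\alpha\le k\le K$. We claim that, with probability at least $1-64/2^i$, the pool contains a set of size at most $k$ and value at least $v/(64\alpha)$.

Choose $j$ with $4\alpha^j\Delta^*\le v<4\alpha^{j+1}\Delta^*$, and let $t$ be the index selected for this $j$. If $k>t+1$, then $f(B_{t+1})>\alpha^j\Delta^*>v/(4\alpha)$, and the claim holds. Otherwise $f(B_k)\ge k\tau_t$, so we may assume $k\tau_t<v/(64\alpha)$.

Let $O$ be optimal for $k$, and let $X$ be the set of Lemma~\ref{lem:sieve} for $(B_t,\tau_t)$. Property~2 and $\alpha\le k$ give $\Delta(O\setminus X,B_t)\le14\alpha k\tau_t\le v/4$. Also $f(B_t)\le v/4$. Hence $f(O\setminus X)\le v/2$ and $f(O\cap X)\ge v/2$.

Let $\delta_o\le\Delta^*$ be the prefix gains of $O\cap X$ over $\emptyset$. Let $Y$ be the sum of $\delta_o$ over those $o$ for which $E_o$ occurs in at least one run. By~\eqref{eq:prefix}, $f(O\cap Q)\ge Y$. Each $o$ is counted with probability at least $1-e^{-1/(4\alpha)}\ge1/(8\alpha)$, so $\E Y\ge v/(16\alpha)$. The events $E_o$ are disjoint within a run and the runs are independent, so the summands of $Y$ have nonpositive covariances. Thus $\operatorname{Var}Y\le\Delta^*\E Y$. Chebyshev's inequality gives $\Pr[Y<\E Y/2]\le4\Delta^*/\E Y\le64/2^i$, which proves the claim.

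\emph{The ordering.} With probability at least $3/4$, the claim holds for all $i\ge9$. Consider any $k\le K$. If $\OPT_k<512\alpha\Delta^*$, then $x^*$ has value $\Omega(\OPT_k/\alpha)$. Otherwise some $v$ lies in $(\OPT_k/2,\OPT_k]$, and the claim applies. Therefore $f(T_k)=\Omega(\OPT_k/\alpha)$ for every power of two $k\le K$.

For $k>K$, an optimal set meets at most $k$ bundles, and the best $k/\alpha$ of them have value at least $\OPT_k/\alpha$. So the same bound holds. Finally, every prefix $S_k$ contains $T_{k'}$ for a power of two $k'\in(k/4,k]$, and $\OPT_{k'}\ge\OPT_k/4$. The total failure probability is at most $1/4+o(1)$.
\end{proof}

\subsection{Min-Sum Submodular Cover}

The algorithm works in phases whose lengths double. Phase $j$ appends $O(\alpha2^j)$ elements and competes with the first $2^j$ elements of an optimal ordering. Below, $S$ is the set of elements appended so far, and gains are taken over the current $S$.

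\begin{algorithm}[H]
\caption{\textsc{Sieve-Cover}}
\begin{algorithmic}[1]
\For{$j=0,1,\dots$ while $K_j:=256\alpha2^j\le n$}
\State Set $\tau\gets g(S)/K_j$
\If{$K_j<64\alpha^2$ or $K_j>n/(512\alpha^6)$}\Comment{bundle phase}
\State Scan the bundles, and append each one whose gain exceeds $\alpha\tau$
\Else\Comment{sieve phase}
\State Scan $\lceil n/\alpha^2\rceil$ uniform samples, and append each one whose gain exceeds $\tau$
\State Run \Sieve$(S,\tau,\alpha)$ independently $\lceil12n/\alpha^2\rceil$ times
\State Scan the reported elements, and append each one whose gain exceeds $\tau$
\EndIf
\EndFor
\State Append the rest of $N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ms-upper}
For every monotone submodular $f$ and $\alpha\ge2$, \textsc{Sieve-Cover} makes $O(n+n\log n/\alpha^2)$ queries in expectation, and its ordering has expected cost $O(\alpha)\MS$.
\end{theorem}

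\begin{proof}
Let $G_j$ be the gap at the start of phase $j$, and condition on the history up to that point. The phase can gain at most $G_j=K_j\tau$, so it appends at most $K_j$ elements.

In a sieve phase, let $S'$ be the set passed to \Sieve{}, and let $\varphi$ be its heavy fraction. Each uniform sample is appended with probability equal to the current heavy fraction, which never increases. Hence $(n/\alpha^2)\,\E\varphi\le K_j$, which gives $\E\varphi\le1/(512\alpha^4)$. By Property~1, the phase takes $O(n/\alpha^2)$ expected queries. There are $O(\log n)$ sieve phases. The $O(\log\alpha)$ bundle phases take $O(n/\alpha)$ queries each. This proves the query bound.

Let $g^*(t)$ be the gap after $t$ elements of an optimal ordering. We claim that
\begin{equation}\label{eq:phase}
\E G_{j+1}\le g^*(2^j)+G_j/4 .
\end{equation}
Let $O$ be the first $2^j$ elements of that ordering, and let $S''$ be our set at the end of the phase. Since $G_{j+1}\le g^*(2^j)+\Delta(O,S'')$, it suffices to bound the last term. After a bundle phase every element has gain at most $\alpha\tau$, so $\Delta(O,S'')\le G_j/256$.

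In a sieve phase, $\varphi>1/(32\alpha^4)$ has probability at most $1/16$, and in that case we use $\Delta(O,S'')\le G_j$. Otherwise, let $U$ be the set of elements of $O\cap X$ that are never reported. By Property~3, each element lies in $U$ with probability at most $e^{-3}<1/16$. Reported elements have gain at most $\tau$ over $S''$. Let $\delta_o$ be the prefix gains of $O$ over $S'$, which sum to at most $G_j$. By~\eqref{eq:prefix} and Property~2,
\[
\Delta(O,S'')\le\Delta(O\setminus X,S')+\tau|O|+\sum_{o\in U}\delta_o\le2\alpha^2\tau+13\alpha\tau2^j+\sum_{o\in U}\delta_o .
\]
The three terms have expectations at most $G_j/32$, $G_j/16$ and $G_j/16$. This proves~\eqref{eq:phase}.

Let $J$ be the first index with $K_J>n$. The expected cost is at most $A=\sum_{j\le J}K_j\,\E G_j$. By~\eqref{eq:phase},
\[
A\le K_0\,g^*(0)+\sum_{j<J}2K_j\,g^*(2^j)+A/2 .
\]
Since $g^*$ is nonincreasing, $\sum_{j<J}2^jg^*(2^j)\le2\sum_{t\ge1}g^*(t)$. Therefore $A\le2048\,\alpha\MS$.
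\end{proof}

\section{Achieving Logarithmic Adaptivity}\label{sec:parallel}

Running parallel thresholding through all $\Theta(\log n)$ thresholds gives an ordering in $O(\log^2n)$ rounds. We instead cut the range of cardinalities into blocks at randomly shifted positions, solve the blocks in parallel, and concatenate the results. A given $k$ is unlikely to fall just after a cut, and otherwise the earlier blocks occupy a negligible part of its prefix. The shift is the reason that the guarantee holds in expectation for each $k$, and not simultaneously.

\begin{theorem}\label{thm:parallel}
Fix $\varepsilon>0$. For every monotone submodular $f$, one can compute in $O(\log n)$ adaptive rounds, with $O(n\log n)$ expected queries, an ordering such that $\E f(S_k)\ge(1-1/e-\varepsilon)\OPT_k$ for every $k$. The hidden constants depend on $\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:parallel}. The approximation factor is optimal up to $\varepsilon$ by~\cite{NW78}, the adaptivity is optimal up to a factor $O(\log\log n)$ by~\cite{BS18}, and the query complexity is optimal by Theorem~\ref{thm:inc-lower}.

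\begin{thebibliography}{BJKS04}\small
\bibitem[ACD13]{ACD13} E. Arias-Castro, E. Cand\`es, M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem[arX26]{Knap26} Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
\bibitem[BCC+94]{BCC94} A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. \emph{STOC}, 1994.
\bibitem[BJKS04]{BJKS04} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
\bibitem[BS18]{BS18} E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. \emph{STOC}, 2018.
\bibitem[BV14]{BV14} A. Badanidiyuru, J. Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
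\bibitem[CCF02]{CCF02} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[CDK21]{CDK21} Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. \emph{NeurIPS}, 2021.
\bibitem[CGJS22]{CGJS22} D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. \emph{FOCS}, 2022.
\bibitem[FLT04]{FLT04} U. Feige, L. Lov\'asz, P. Tetali. Approximating min sum set cover. \emph{Algorithmica}, 2004.
\bibitem[FMZ19]{FMZ19} M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. \emph{SODA}, 2019.
\bibitem[INZ12]{INZ12} S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. \emph{ICALP}, 2012.
\bibitem[IPW11]{IPW11} P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. \emph{FOCS}, 2011.
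\bibitem[Kuh21]{Kuh21} A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. \emph{AISTATS}, 2021.
\bibitem[LFKK22]{LFKK22} W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. \emph{NeurIPS}, 2022.
\bibitem[MBK+15]{MBK15} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak, A. Krause. Lazier than lazy greedy. \emph{AAAI}, 2015.
\bibitem[McD89]{McD89} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem[NW78]{NW78} G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
\bibitem[NWF78]{NWF78} G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem[PR25]{PR25} B. Peng, A. Rubinstein. A near linear query lower bound for submodular maximization. \emph{ICML}, 2025.
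\bibitem[PW13]{PW13} E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. \emph{SODA}, 2013.
\bibitem[SG08]{SG08} M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. \emph{NIPS}, 2008.
\end{thebibliography}

\appendix
\section{Missing Analysis from Section~\ref{sec:parallel}}\label{app:parallel}

We use two subroutines of Chen, Dey and Kuhnle~\cite{CDK21}. For fixed $\varepsilon$, each takes $O(\log n)$ rounds and $O(n)$ expected queries, and succeeds with probability $1-O(1/n)$.
\begin{itemize}
\item Given $K$, \textsc{LinearSeq} yields a value $\Gamma$ with $\Gamma\le\OPT_K\le5\Gamma$.
\item Given $S$, $\tau>0$ and $k'$, \textsc{ThresholdSeq} returns $A$ with $|A|\le k'$ and $\Delta(A,S)\ge(1-\varepsilon)\tau|A|$. If $|A|<k'$, every element has gain less than $\tau$ over $S\cup A$.
\end{itemize}
The second is a high-probability counterpart of \textsc{Threshold-Sampling}~\cite{FMZ19}.

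\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Assume $\varepsilon<1/10$ and $\Delta^*>0$. Let $r=\lceil2/\varepsilon\rceil$ and $\Lambda=r^r$.

\emph{One block.} Given $K\le n$, compute $\Gamma$ and start from $S=\emptyset$. For $\tau=(1-\varepsilon)^i\,5\Lambda\Gamma/K$ with $i=0,1,\dots$, run \textsc{ThresholdSeq} with $k'=K-|S|$. Append its output in decreasing order of prefix gains, which takes one more round. Stop when $|S|=K$, or after the first call with $\tau\le\varepsilon\Gamma/K$. There are $O(1)$ calls, so a block takes $O(\log n)$ rounds and $O(n)$ expected queries, and fails with probability $O(1/n)$.

Let $K/\Lambda\le k\le K$. Every call starts with $k\tau\ge(1-\varepsilon)(\OPT_k-f(S))$. For the first call this follows from $k\tau\ge5\Gamma$. For a later call it holds because all gains are below $\tau/(1-\varepsilon)$. By~\eqref{eq:prefix}, the first $a$ elements appended by a call gain at least $(1-\varepsilon)\tau a$. They therefore multiply a positive deficit $\OPT_k-f(S)$ by at most $\exp(-(1-\varepsilon)^2a/k)$. If the block ends with fewer than $k$ elements, its deficit is at most $k\varepsilon\Gamma/K\le\varepsilon\OPT_k$. So for $t\le k$, the first $t$ elements of the block (or all of them, if there are fewer) have value at least
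\begin{equation}\label{eq:block}
\big(1-e^{-(1-\varepsilon)^2t/k}\big)\OPT_k .
\end{equation}

\emph{Concatenation.} Draw $U$ uniformly from $\{0,\dots,r-1\}$. Let $K_i=\min\{n,r^{U+ri}\}$ for $i=0,1,\dots$, up to the first index with $K_i=n$. Compute these $O(\log n)$ blocks in parallel, concatenate them without repetitions, and append the rest of $N$.

Fix $k$, and let $i$ be the first index with $K_i\ge k$, so that $K_i/\Lambda\le k\le K_i$. If $i\ge1$, the earlier blocks have total length at most $2K_{i-1}$. This is at most $2k/r\le\varepsilon k$, unless $K_{i-1}$ is the largest power of $r$ strictly below $k$. That exception has probability at most $1/r$. Otherwise $S_k$ contains the first $\lceil(1-\varepsilon)k\rceil$ elements of block $i$, and~\eqref{eq:block} applies. Hence $\E f(S_k)\ge(1-1/e-O(\varepsilon))\OPT_k$, and rescaling $\varepsilon$ completes the proof.
\end{proof}

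\end{document}
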